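\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\qf}[1]{\langle#1\rangle}
\newcommand{\ginit}{\gamma^{\mathtt{init}}}
\newcommand{\gcal}{\hat\gamma^{\mathtt{calib}}}
\newcommand{\gcpcr}{\hat\gamma^{\mathtt{CPCR}}}

\title{A Short Proof of the Exact Risk of\\ Calibrated Principal Component Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the exact asymptotic risk formula of Wu, Zhu, Cao and Shi for Calibrated Principal Component Regression (CPCR). The original proof differentiates the generalized Marchenko--Pastur law along a family of covariance matrices and also uses a contour integral. We work at one real value of the penalty and assume no limit theorem for random matrices.

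Three leave-one-out identities give the bias, the cross-bias and the variance together. They show that the normalized variance $v$ inflates the bias by the factor $1+v$, and that $v$ solves a linear equation. The proof covers every rank $r=o(n)$ and needs only uniformly integrable squared entries.
\end{abstract}

\section{INTRODUCTION}

This paper concerns prediction in linear models that have more features than samples. Principal component regression (PCR) fits such a model inside a low-dimensional subspace. This keeps the variance small, but the part of the signal outside the subspace is lost. \citet{wu2025} introduced \emph{Calibrated Principal Component Regression} (CPCR) to reduce this truncation bias. CPCR runs PCR on half of the data, uses the result as the center of a ridge penalty on the other half, and averages over the two orders.

Their main theorem gives the exact risk of CPCR when the dimension and the sample size grow proportionally. The difficulty is that the risk contains the product $Q\Sigma Q$, where $\Sigma$ is the population covariance and the same sample resolvent $Q$ occurs twice. Their proof takes the generalized Marchenko--Pastur theorem as given. It differentiates that theorem along a family of perturbed covariances to get the bias, and in the penalty to get the variance. A contour integral and a Gaussian singular value bound then handle the PCR step.

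How much of this is needed? When one sample $x$ is removed from $Q\Sigma Q$, the correction contains the quadratic form $x^\top Q\Sigma Qx$. We leave this form unexpanded, for two reasons. It is bounded by a constant, so first moments control all the errors. Its mean is also the variance term of the risk, so the bias and the variance come out of a single calculation.

Our contributions are as follows.
\begin{enumerate}
\item We derive all the resolvent limits in the theorem from three one-line identities (Lemma~\ref{lem:res}). There is no complex analysis, no perturbed ensemble and no differentiation of a limit. The part of the Marchenko--Pastur theorem that we need is proved along the way.
\item We bound the bias and the noise of the PCR step together, using the fact that least squares is a projection of rank at most $r$ (Lemma~\ref{lem:pcr}).
\item We obtain the whole theorem, including its almost sure limits, for entries that need not be identically distributed or have a finite moment of order above two. The outside inputs are the three textbook inequalities stated in Section~\ref{sec:tools}.
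\end{enumerate}

\subsection{Related Works}
The risk formula is due to \citet{wu2025}, and the resolvent limits behind it are known. What we add is a shorter route to them.

\paragraph{Ridge regression in high dimensions.}
\citet{dobriban2018} and \citet{hastie2022} derive the limiting ridge risk from random matrix theorems. Getting two resolvents by differentiating one is the usual device in this literature, and \citet{wu2025} take it from lecture notes of R.~J.~Tibshirani. \citet[Proposition~1]{bach2023} gives the two-resolvent formula for sub-Gaussian entries. Non-asymptotic versions are proved by \citet{cheng2022} and \citet{misiakiewicz2024}. We use none of these results.

\paragraph{Sample splitting and centered penalties.}
Averages of ridge estimators over disjoint folds are analyzed by \citet{dobriban2020}, \citet{patil2023} and \citet{ramchandran2026}. \citet{zhao2025} treat ridge penalties centered at an earlier estimate, assuming sixteen moments. Once its PCR step is controlled, CPCR is an estimator of the first kind. We handle the cross term by independence of the folds, as \citet{wu2025} do.

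\paragraph{Leave-one-out arguments.}
Removing one sample by the Sherman--Morrison formula is classical \citep{silverstein1995}, as is deducing concentration of traces from a rank bound \citep{guntuboyina2009}. The closest argument in style is the short proof of the Marchenko--Pastur law by \citet{yaskov2016}, which treats one resolvent of isotropic data. From it we borrow the idea of working in expectation with bounded quantities, and the treatment of quadratic forms. Leave-one-out expansions of two resolvents appear in \citet{louart2018}. The closest recent result is that of \citet{stark2026}, whose Lemma~3.1 relates $Q\Sigma Q$ to the sample covariance as our \eqref{eq:two} does. They use averaging bounds for dependent quadratic forms and a divided difference in a complex spectral parameter, and their almost sure limits assume eight moments. In return they get rates, uniformity in the penalty and low-rank test matrices. The theorem proved here needs none of these.

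\paragraph{Smallest singular values.}
Our lower bound on the PCR design is the small-ball method of \citet{koltchinskii2015}, with $1-\cos$ as the test function.

\section{PROBLEM FORMULATION}

The columns of $X\in\R^{p\times n}$ are the covariates of $n$ samples, and the responses are
\[
y=X^\top\gamma^*+\epsilon .
\]
The signal subspace is spanned by the orthonormal columns of $U\in\R^{p\times r}$, and its complement by those of $U_\perp\in\R^{p\times(p-r)}$. Put $\Pi=UU^\top$ and $\Pi_\perp=I-\Pi$. As in the risk analysis of \citet{wu2025}, the loss is least squares and the estimator is given the true $U$.

We write $\norm{\cdot}$ for the Euclidean and operator norms and $\norm{\cdot}_F$ for the Frobenius norm, and set $\norm{u}_\Sigma^2=u^\top\Sigma u$. The letter $C$ denotes constants that do not depend on $n$.

\section{METHOD}

We recall the estimator. Split the sample, independently of the data, into folds $(X_1,y_1)$ and $(X_2,y_2)$ of size $N=n/2$. We condition on the split throughout. Fix $\lambda>0$.

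\paragraph{Step 1: PCR.} Let $\ginit_1$ minimize $\norm{y_1-X_1^\top\gamma}^2$ over the column space of $U$.

\paragraph{Step 2: calibration.} On the other fold, compute
\begin{equation}\label{eq:calib}
\gcal_1=\arg\min_{\gamma\in\R^p}\ \frac1N\norm{y_2-X_2^\top\gamma}^2+\lambda\norm{\gamma-\ginit_1}^2 .
\end{equation}
The factor $1/N$ matches the rescaling of $\lambda$ in the proof of \citet{wu2025}.

\paragraph{Step 3: exchange and average.} Swap the folds to get $\ginit_2$ and $\gcal_2$, and return $\gcpcr=\frac12(\gcal_1+\gcal_2)$.

\section{ANALYSIS OF CALIBRATION ESTIMATOR RISK}

We state the theorem and then compare it with the original statement.

\subsection{Risk Analysis of CPCR}

\paragraph{Data generation process.}
Let $n\to\infty$ with $p/n\to c\in(0,\infty)$ and $1\le r=o(n)$. The design is $X=\Sigma^{1/2}Z$, where
\[
\Sigma=U\Sigma_sU^\top+U_\perp\Sigma_cU_\perp^\top
\]
is deterministic and positive semidefinite, and $\norm{\Sigma}$ and $\norm{\Sigma_s^{-1}}$ are bounded. The entries of $Z$ are independent with mean zero and variance one. Their squares are uniformly integrable:
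\begin{equation}\label{eq:ui}
\eta(K):=\sup_{n,j,i}\ \E\big[Z_{ji}^2\,\mathbf 1\{Z_{ji}^2>K\}\big]\to0\qquad\text{as }K\to\infty .
\end{equation}
The entries of $\epsilon$ are independent with mean zero and a fixed variance $\sigma^2$.

\paragraph{Distribution of $\gamma^*$.}
The coefficient vector has mean zero and covariance $\kappa\Pi+(1-\kappa)\Pi_\perp$, where $\kappa\in[0,1]$ may depend on $n$. The variables $Z$, $\epsilon$ and $\gamma^*$ are independent.

\paragraph{Risk.}
Averaging the squared prediction error over a new covariate and over $\gamma^*$ gives
\[
\risk=\E_{\gamma^*}\norm{\gcpcr-\gamma^*}_\Sigma^2 .
\]
Let $S_k=X_kX_k^\top/N$ and $Q_k=(S_k+\lambda I)^{-1}$. The bias, cross-bias and variance terms of \citet{wu2025} are
\begin{gather*}
B_1=(1-\kappa)\lambda^2\tr(\Pi_\perp Q_2\Sigma Q_2),\qquad
B_{12}=(1-\kappa)\lambda^2\tr(\Pi_\perp Q_1\Sigma Q_2),\\
V_1=\frac{\sigma^2}{N}\tr(\Sigma Q_2S_2Q_2),
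\end{gather*}
with $B_2$ and $V_2$ defined by swapping the folds.

\paragraph{Deterministic values.}
For $z<0$ and $\rho$ near zero, let $\tilde m=\tilde m(z;\rho)>0$ solve
\begin{equation}\label{eq:fp}
\frac1{\tilde m}=-z+\frac1N\tr\Sigma\big(I+(\rho+\tilde m)\Sigma\big)^{-1}.
\end{equation}
This is the equation that \citet{wu2025} attach to the covariance $\Sigma(I+\rho\Sigma)^{-1}$. After multiplication by $\tilde m$, the right side increases from $0$ to $\infty$ with slope at least $-z$. So the solution exists, is unique and is smooth. Write $m$, $m_z$ and $m_\rho$ for its value and partial derivatives at $(-\lambda;0)$. With $\nu_c$ the empirical distribution of the eigenvalues of $\Sigma_c$, set
\begin{align*}
\bar B&=(1-\kappa)(p-r)\int\left[\frac{\mu}{1+m\mu}+\frac{m_\rho\,\mu}{(1+m\mu)^2}-\frac{m\mu^2}{(1+m\mu)^2}\right]d\nu_c(\mu),\\
\bar B_{12}&=(1-\kappa)(p-r)\int\frac{\mu}{(1+m\mu)^2}\,d\nu_c(\mu),
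\qquad
\bar V=\sigma^2\left(\frac{m_z}{m^2}-1\right).
\end{align*}

\begin{theorem}[Exact risk of CPCR; Theorem~1 of \citealp{wu2025}]\label{thm:main}
Almost surely, for $k=1,2$,
\begin{equation}\label{eq:terms}
B_k=\bar B+(1-\kappa)\,o(p),\qquad B_{12}=\bar B_{12}+(1-\kappa)\,o(p),\qquad V_k=\bar V+o(1).
\end{equation}
Moreover, with $s_n=1+(1-\kappa)p$,
\begin{equation}\label{eq:total}
\begin{aligned}
\E_\epsilon\risk&=\tfrac14(B_1+B_2)+\tfrac12B_{12}+\tfrac14(V_1+V_2)+o_{\Prob}(s_n)\\
&=\tfrac12(\bar B+\bar B_{12}+\bar V)+o_{\Prob}(s_n).
\end{aligned}
\end{equation}
If the squared noise entries are uniformly integrable, then \eqref{eq:total} also holds for $\risk$ itself.
\end{theorem}

The proof is in the Supplementary Materials.

\subsection{Comparison with the Original Statement}

\paragraph{Assumptions.}
\citet{wu2025} leave several conditions outside the statement of their theorem, and we have written them out. They take $r\ll p$, and their Lemma~2 treats $\norm{\Sigma}$ and $\norm{\Sigma_s^{-1}}$ as constants. Their Marchenko--Pastur theorem asks for light tails. Condition \eqref{eq:ui} is weaker: it holds for any single law of finite variance, and whenever a moment of order above two is uniformly bounded. Some tail condition is necessary. If the entries equal $\pm n^2$ with probability $n^{-4}/2$ each and vanish otherwise, then $X=0$ with probability tending to one. Finally, their definition of the risk conditions on the noise and their proof averages over it, so we cover both versions.

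\paragraph{Meaning of the limits.}
The original statement writes \eqref{eq:terms} and \eqref{eq:total} with arrows, although the bias limits contain the factor $(1-\kappa)(p-r)$. When this factor is bounded, all our errors tend to zero. When it diverges, as it does for fixed $\kappa<1$, the arrows have to mean equality to leading order. Theorem~\ref{thm:main} gives this as well. If $\kappa<1$, $\sigma>0$ and $\tr\Sigma_c/p$ is bounded away from zero, the ratio of each quantity to its deterministic value tends to one.

An additive error $o(1)$ is impossible for fixed $\kappa<1$. Take Gaussian entries, $\Sigma=I$ and $r=1$, so that $B_1$ is a fixed multiple of $\tr Q_2^2-U^\top Q_2^2U$. The second term tends to a constant in probability, by rotation invariance. The first has nondegenerate Gaussian fluctuations of order one \citep{bai2004}.

\section{DISCUSSION AND CONCLUSION}

The proof puts the limiting risk in the form
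\[
\bar B_{12}+\frac v2\,(\bar B_{12}+\sigma^2),\qquad v=m_\rho=\frac{m_z}{m^2}-1 .
\]
The first term is the signal that calibration fails to recover. On each fold this residual signal acts as extra noise, and averaging the two folds halves the resulting variance.

Like the original theorem, our result concerns a known subspace and a fixed positive penalty. It does not cover a subspace estimated from the same sample, and it gives no rate of convergence.

\newpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

Section~\ref{sec:tools} lists the inequalities that we quote. Section~\ref{sec:lemmas} proves three lemmas, and Section~\ref{sec:proof} deduces Theorem~\ref{thm:main} from them.

\section{PROBABILITY TOOLS}\label{sec:tools}

The almost sure limits \eqref{eq:terms} use only (T1). The other two tools are for the PCR step.

\begin{itemize}
\item[(T1)] \emph{Bounded differences} \citep{mcdiarmid1989}. Let $f$ be a function of $d$ independent variables that changes by at most $L$ when one of them is replaced. Then $\Prob(|f-\E f|\ge u)\le2\exp(-2u^2/(dL^2))$.

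\item[(T2)] \emph{Symmetrization and contraction} \citep[Lemma~6.3 and Theorem~4.12]{ledoux1991}. Let $g_1,\dots,g_N\in\R^r$ be independent with $\E g_ig_i^\top=I$, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. With independent uniform signs $\varsigma_i$,
\[
\E\sup_{\norm a\le1}\Big|\sum_i\big(\psi(a^\top g_i)-\E\psi(a^\top g_i)\big)\Big|
\le4\,\E\Big\lVert\sum_i\varsigma_ig_i\Big\rVert\le4\sqrt{Nr}.
\]

\item[(T3)] \emph{Net bound} \citep[Theorem~4.4.5]{vershynin2018}. A $p\times N$ matrix with independent centered entries bounded by $L$ has norm at most $CL(\sqrt p+\sqrt N)$ with probability at least $1-2e^{-N}$. Here $C$ is an absolute constant.
\end{itemize}

\section{ADDITIONAL LEMMAS}\label{sec:lemmas}

\begin{lemma}[Quadratic forms]\label{lem:qf}
Let $\zeta\in\R^d$ have independent entries of mean zero and variance one that satisfy \eqref{eq:ui}. If $M$ is independent of $\zeta$ and $\norm M\le C$, then $\E|\zeta^\top M\zeta-\tr M|=o(d)$, at a rate that depends only on $C$ and $\eta$.
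\end{lemma}

\begin{proof}
Condition on $M$. The off-diagonal sum has second moment at most $2\norm M_F^2\le2C^2d$. In $\sum_jM_{jj}(\zeta_j^2-1)$, split $\zeta_j^2$ according to whether it exceeds $K$, and center both parts. The bounded parts sum to a variable of variance at most $C^2K^2d$. The rest has mean absolute value at most $2Cd\,\eta(K)$. Take $K=d^{1/4}$.
\end{proof}

The next lemma is the core of the proof. Define
\[
D=(I+m\Sigma)^{-1},\qquad \theta=\frac1N\tr\big[(m\Sigma D)^2\big],\qquad
\varphi(u)=\lambda u+\frac1N\tr\big[u\Sigma(I+u\Sigma)^{-1}\big].
\]
Equation \eqref{eq:fp} says that $\varphi(m)=1$, and it implies $1/m\le\lambda+\tr\Sigma/N\le C$. Since $0\preceq m\Sigma D\preceq I$,
\begin{equation}\label{eq:gap}
1-\theta\ \ge\ 1-\tfrac1N\tr(m\Sigma D)=\lambda m\ \ge\ 1/C .
\end{equation}

\begin{lemma}[Resolvent traces]\label{lem:res}
Let $A$ be any sequence of deterministic $p\times p$ matrices of bounded norm. Almost surely,
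\begin{gather*}
\lambda^2\tr(AQ_k\Sigma Q_k)=\frac{\tr(A\Sigma D^2)}{1-\theta}+o(N),\qquad
\lambda^2\tr(AQ_1\Sigma Q_2)=\tr(A\Sigma D^2)+o(N),\\
\tr(\Sigma Q_kS_kQ_k)=\frac{N\theta}{1-\theta}+o(N).
\end{gather*}
\end{lemma}

\begin{proof}
Put $\tau(M)=\E\tr M/N$, and write $Y\approx Y'$ if $\E|Y-Y'|\to0$. Suppose that $Y\approx a$ and $Y'\approx a'$ with $a,a'$ deterministic and bounded. If $|Y|\le C$, then $YY'\approx aa'$, because $YY'-aa'=Y(Y'-a')+(Y-a)a'$. Every product below has such a bounded factor.

\medskip\noindent\emph{Reduction to expectations.}
Call $M$ a \emph{word} if it is a product of a fixed number of factors, each of which is $Q_1$, $Q_2$ or a deterministic matrix of bounded norm. Replacing a column of $X$ by any vector, including zero, changes $Q_k$ by a matrix of rank at most $2$ and norm at most $1/\lambda$. Hence it changes $\tr M$ by at most $C$. By (T1) and Borel--Cantelli,
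\begin{equation}\label{eq:conc}
\tr M/N-\tau(M)\to0\qquad\text{almost surely and in }L^1 .
\end{equation}
Since $Q_kS_kQ_k=Q_k-\lambda Q_k^2$, it suffices to prove all three claims in expectation.

\medskip\noindent\emph{Three identities.}
Fix a fold and drop its index. Choose one of its columns uniformly at random, independently of the data, and let $x$ be that column divided by $\sqrt N$. Write $\qf M=x^\top Mx$. Let $Q_-=(S-xx^\top+\lambda I)^{-1}$, and let $M_-$ be the word $M$ with $Q$ replaced by $Q_-$. For every word,
\begin{equation}\label{eq:rules}
\E\qf M=\tau(MS),\qquad\qquad \qf{M_-}\approx\tr(M_-\Sigma)/N\approx\tau(M\Sigma).
\end{equation}
The equality is the average over the chosen column. The first approximation is Lemma~\ref{lem:qf}, applied for each choice of column. The second is the one-column bound above followed by \eqref{eq:conc}.

The resolvent identity $Q_--Q=Q_-xx^\top Q=Qxx^\top Q_-$ gives $Qx=wQ_-x$, where
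\[
w=\frac1{1+\qf{Q_-}}\ \approx\ t:=\frac1{1+\tau(Q\Sigma)} .
\]
Here we used \eqref{eq:rules} and the fact that $u\mapsto1/(1+u)$ is $1$-Lipschitz on $[0,\infty)$. Both $w$ and $\qf{Q\Sigma Q}$ are bounded. Indeed $0<w\le1$ and $\qf Q=1-w$, while $0\preceq Q\Sigma Q\preceq\norm\Sigma Q/\lambda$. Therefore
\begin{align}
\qf{AQ}&=w\qf{AQ_-}\ \approx\ t\,\tau(AQ\Sigma),\label{eq:one}\\
\qf{Q\Sigma Q}&=w^2\qf{Q_-\Sigma Q_-}\ \approx\ t^2\tau(Q\Sigma Q\Sigma)=:v,\label{eq:two}\\
\qf{AQ\Sigma Q}&=w\qf{AQ_-\Sigma Q_-}-\qf{AQ_-}\qf{Q\Sigma Q}\ \approx\ t\,\tau(AQ\Sigma Q\Sigma)-v\,\tau(AQ\Sigma).\label{eq:three}
\end{align}
In \eqref{eq:three} we substituted $Q=Q_--Q_-xx^\top Q$ for the first $Q$. Take expectations, using $\E\qf M=\tau(MS)$ and $QS=I-\lambda Q$. The three lines become
\begin{equation}\label{eq:means}
\begin{gathered}
\tau\big(AQ(\lambda I+t\Sigma)\big)\approx\tau(A),\qquad\quad \tau(\Sigma QSQ)\approx v,\\
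\tau\big(AQ\Sigma Q(\lambda I+t\Sigma)\big)\approx(1+v)\,\tau(\Sigma AQ).
\end{gathered}
\end{equation}

\medskip\noindent\emph{Solving them.}
The matrix $G=(\lambda I+t\Sigma)^{-1}$ is deterministic and bounded, so we may replace $A$ by $GA$ in \eqref{eq:means}. By cyclicity of the trace,
\begin{equation}\label{eq:solved}
\tau(AQ)\approx\tau(AG),\qquad
\tau(AQ\Sigma Q)\approx(1+v)\,\tau(\Sigma GAQ)\approx(1+v)\,\tau(A\Sigma G^2).
\end{equation}
The last step is the first relation with $\Sigma GA$ in place of $A$.

To find $t$ and $v$, take $A=\Sigma$ in \eqref{eq:solved}. The first relation gives
\[
\varphi(m)=1=t+t\,\tau(\Sigma Q)\approx t+t\,\tau(\Sigma G)=\varphi(t/\lambda).
\]
Since $\varphi'\ge\lambda$, we get $t\approx\lambda m$, and hence $\norm{\lambda G-D}\to0$. The second relation gives
\[
v\approx(1+v)\,t^2\tau(\Sigma^2G^2)\approx(1+v)\,\theta .
\]
So $v\approx\theta/(1-\theta)$ by \eqref{eq:gap}. The first claim now follows from \eqref{eq:solved} and the third from \eqref{eq:means}. For the second, use independence of the folds and apply $\lambda\tau(AQ_k)\approx\tau(AD)$ twice:
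\[
\lambda^2\tau(AQ_1\Sigma Q_2)=\lambda^2\tau\big(A(\E Q_1)\Sigma Q_2\big)\approx\lambda\,\tau(\Sigma DAQ_1)\approx\tau(A\Sigma D^2).\qedhere
\]
\end{proof}

\begin{lemma}[Error of the PCR step]\label{lem:pcr}
Let $\delta_k=\ginit_k-\Pi\gamma^*$. There are variables $\omega_n$, determined by $Z$ and tending to zero in probability, such that almost surely, for all large $n$,
\[
\E\big[\norm{\delta_k}^2\bigm|X\big]\le(1-\kappa)\,p\,\omega_n+C\sigma^2r/n .
\]
\end{lemma}

\begin{proof}
Fix a fold and drop its index. Let $P$ be the orthogonal projection onto the column space of $X^\top U$, which has dimension at most $r$. Least squares gives $X^\top\ginit=Py$, so $X^\top\delta=P(X^\top\Pi_\perp\gamma^*+\epsilon)$. Hence
\[
\E\big[\norm{X^\top\delta}^2\bigm|X\big]\le(1-\kappa)\norm\Sigma\,\norm{ZP}_F^2+\sigma^2r .
\]
It remains to show that $\norm{ZP}_F=o_{\Prob}(N)$ and that, almost surely for large $n$, $\norm{X^\top\delta}^2\ge N\norm\delta^2/C$.

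\medskip\noindent\emph{Upper bound.}
Let $K=\sqrt{N/r}\to\infty$. Write $Z=Z'+Z''$, where $Z'_{ji}$ is $Z_{ji}\mathbf 1\{Z_{ji}^2\le K\}$ minus its mean. Then
\[
\norm{ZP}_F\le\sqrt r\,\norm{Z'}+\norm{Z''}_F .
\]
By (T3), the first term is almost surely $O(\sqrt{rKN})=o(N)$. The second has mean square at most $Np\,\eta(K)=o(N^2)$.

\medskip\noindent\emph{Lower bound.}
Fix $L\ge1$ with $\eta(L)\le1/8$, and put $h=1/(8\sqrt L)$. For $|u|\le h$, Taylor's formula gives
\[
\big|\E e^{\mathrm iuZ_{ji}}-1+u^2/2\big|\le\E\min\big(|uZ_{ji}|^3,|uZ_{ji}|^2\big)\le u^2\big(h\sqrt L+\eta(L)\big)\le u^2/4 ,
\]
so $|\E e^{\mathrm iuZ_{ji}}|\le e^{-u^2/4}$. Let $g_1,\dots,g_N$ be the columns of $U^\top Z$. If $\norm a=h$, then $a^\top g_i=\sum_j(Ua)_jZ_{ji}$, and independence gives $\E\cos(a^\top g_i)\le e^{-h^2/4}$. Now
\[
\inf_{\norm a=h}\frac{\norm{Z^\top Ua}^2}{2N}\ \ge\ f:=\inf_{\norm a=h}\frac1N\sum_i\big(1-\cos(a^\top g_i)\big),
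\]
and (T2) gives $\E f\ge1-e^{-h^2/4}-4\sqrt{r/N}$. One column changes $f$ by at most $2/N$. So by (T1), almost surely $f\ge1/C$ for large $n$. By homogeneity, $\norm{Z^\top Ua}^2\ge N\norm a^2/C$ for all $a\in\R^r$. Take $a=\Sigma_s^{1/2}U^\top\delta$. Since $\delta$ lies in the column space of $U$, we have $Z^\top Ua=X^\top\delta$ and $\norm a^2\ge\norm\delta^2/\norm{\Sigma_s^{-1}}$.
\end{proof}

\section{MAIN THEOREM}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The individual terms.}
Differentiating the scalar equation \eqref{eq:fp} at $(-\lambda;0)$ gives $m_z=m^2+\theta m_z$ and $m_\rho=\theta(1+m_\rho)$. Thus $m_z/m^2=1+m_\rho=1/(1-\theta)$. The first and third terms in the integrand of $\bar B$ sum to $\mu/(1+m\mu)^2$. Therefore
\[
\bar B_{12}=(1-\kappa)\tr(\Pi_\perp\Sigma D^2),\qquad
\bar B=\frac{\bar B_{12}}{1-\theta},\qquad
\bar V=\frac{\sigma^2\theta}{1-\theta},
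\]
and \eqref{eq:terms} is Lemma~\ref{lem:res} with $A=\Pi_\perp$.

\paragraph{The total risk.}
The normal equations of \eqref{eq:calib} give
\begin{equation}\label{eq:normal}
\gcal_1-\gamma^*=\lambda Q_2(\delta_1-\Pi_\perp\gamma^*)+Q_2X_2\epsilon_2/N .
\end{equation}
Order the entries of $\epsilon$ by fold and put $F=\frac1{2N}[\,Q_1X_1\ \ Q_2X_2\,]$. Averaging \eqref{eq:normal} with its counterpart gives $\gcpcr-\gamma^*=e+\Delta$, where
\[
e=-\tfrac\lambda2(Q_1+Q_2)\Pi_\perp\gamma^*+F\epsilon,\qquad
\Delta=\tfrac\lambda2(Q_2\delta_1+Q_1\delta_2).
\]
Since $\gamma^*$ is centered and independent of $(X,\epsilon)$,
\[
\E_{\gamma^*}\norm e_\Sigma^2=\tfrac14(B_1+B_2)+\tfrac12B_{12}+\epsilon^\top F^\top\Sigma F\epsilon .
\]
We have $FF^\top=\frac1{4N}(Q_1S_1Q_1+Q_2S_2Q_2)$. So the last term has mean $\frac14(V_1+V_2)$ over $\epsilon$, and $\norm{NF^\top\Sigma F}\le C$. If the squared noise entries are uniformly integrable, Lemma~\ref{lem:qf} with $\zeta=\epsilon/\sigma$ shows that this term is within $o_{\Prob}(1)$ of its mean. (For $\sigma=0$ it vanishes.)

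Let $\E'$ be $\E_{\gamma^*,\epsilon}$ or $\E_{\gamma^*}$, according to the version of the risk. Then $\E'\norm e_\Sigma^2=O_{\Prob}(s_n)$. Since $\norm{\lambda Q_k}\le1$, Lemma~\ref{lem:pcr} and Markov's inequality given $X$ yield $\E'\norm\Delta_\Sigma^2=o_{\Prob}(s_n)$. By Cauchy--Schwarz,
\[
\E'\norm{e+\Delta}_\Sigma^2=\E'\norm e_\Sigma^2+o_{\Prob}(s_n).
\]
This is the first line of \eqref{eq:total}, and \eqref{eq:terms} gives the second. \qed

\begin{remark}
If the entries of $Z$ have bounded fourth moments, the PCR step is negligible almost surely. Indeed, in Lemma~\ref{lem:pcr} the variance of $\norm{Z''}_F^2/N^2$ is then $O(N^{-2})$, so $\omega_n\to0$ almost surely by Chebyshev's inequality and Borel--Cantelli. Hence \eqref{eq:total} holds almost surely for $\E_\epsilon\risk$. The bias limits in \eqref{eq:terms} then also hold when the terms $\delta_k$ are kept in the biases. To see this, set $\epsilon=0$ in \eqref{eq:normal} and apply Lemma~\ref{lem:pcr} with $\sigma=0$ and Cauchy--Schwarz.
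\end{remark}

\end{document}
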